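# Copying Lower Bounds for the Finite Kernel and Context Properties of Linear Tree Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give three tree languages that have linear grammars, but whose almost linear second-order ACGs can have the profile-sensitive finite kernel or finite context property only by copying. The first needs bounded copying and the second unbounded copying. The third needs unbounded copying on the very side where the learners of Kanazawa and Yoshinaka forbid it, so neither learner identifies it with any parameters. For a related family we determine, up to a constant factor, the trade-off between these learners' copying bound and the size of their types.

## 1 Introduction

A distributional learner names each nonterminal by finitely many objects found in the data, and uses membership queries to discard the rules that do not fit these names. A *primal* learner uses substructures as names and tests contexts against them. A *dual* learner uses contexts as names and tests substructures against them. We call the contexts the *tested side* in the first case, and the substructures the tested side in the second. The standard conditions for success are the *finite kernel property* (FKP) and the *finite context property* (FCP), respectively.

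The method was carried from context-free grammars [1] to simple context-free tree grammars [7] and linear abstract categorial grammars (ACGs) [10], and then to grammars that copy [2,3,8]; see [9] for a uniform account. Copying can put exponentially many contexts and substructures into a single tree. Kanazawa and Yoshinaka [5] nevertheless obtained a primal and a dual learner for tree-generating almost linear second-order ACGs. Their target grammars may copy without limit on one side, provided that copying on the tested side is bounded by a parameter $k$.

The usual reason to admit copying is to generate more languages. For a language that already has a linear grammar, one might therefore expect that copying gains nothing and that bounding it loses nothing. But the bound and the FKP or FCP must hold of the *same* grammar, and this makes both expectations false.

In this paper we construct simple context-free tree languages $L(c,A)$ for which the following holds, for the FKP and the FCP alike (Theorem 1).

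| Language | Some grammar with the property is | No grammar with the property is |
|---|---|---|
| $L(2,\mathrm{Pair})$ | bounded on both sides | linear |
| $L(2,\mathrm{Con})$ | bounded on the tested side | bounded on both sides |
| $L(2,\varnothing)$ | bounded on the other side | bounded on the tested side |

The last column ranges over all almost linear second-order ACGs, with any types and any finite characterizing sets. The properties are the profile-sensitive ones of [5], extended to unbounded grammars in Definition 1.

The first two rows show that the unbounded copying allowed in [5] is needed even among linear languages. The third shows where the two algorithms stop: on no presentation, and with no parameters, does either converge to a grammar for $L(2,\varnothing)$. We also show that, for $k\ge2$, the algorithms need types of size $\Theta(\lceil c/k\rceil)$ to learn $L(c,\mathrm{Pair})$ (Theorem 2). Finally, it is remarked in [5] that splitting nonterminals by profile need not preserve the FKP. We show that some languages are lost altogether (Theorem 3).

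The closest earlier separation results that we know are those of [6], which compare strong, weak and very weak versions of the properties for context-free grammars. Our test systems are modelled on the very weak versions. We know of no earlier proof that a language with a linear grammar needs copying to obtain either property. Two devices in our examples come from encodings of machine computations [4]: adding all near misses to a language, and writing a global equality as two staggered families of local ones. The use of fresh symbols to characterize a nonterminal is folklore.

## 2 Almost Linear ACGs and Test Systems

### 2.1 Terms and Copies

We recall what we need from [5, Sect. 2]. Types are built from one atom $o$, and the *size* $\|\alpha\|$ counts the occurrences of $o$ in $\alpha$. Constants have types $o^r\to o$. A term is *almost linear* if each $\lambda$ binds at least one occurrence, and exactly one unless the variable has type $o$. We write $\mathrm{AL}$ for the set of $\eta$-long $\beta$-normal forms of closed almost linear terms, and we identify terms with these forms. In a member of $\mathrm{AL}$, all occurrences of a variable bound by a leading $\lambda$ have the same arguments, up to renaming. Members of type $o$ are *trees*, and members of type $o^r\to o$ are *tree contexts*. We put $I=\lambda x^o.x$.

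Each $M\in\mathrm{AL}$ of type $\alpha$ decomposes as $M^\circ M_1^\bullet\cdots M_l^\bullet$. The *container* $M^\circ\in\mathrm{AL}$ has no constants and belongs to a finite set determined by $\alpha$. The *stored tree contexts* $M_i^\bullet$ are the maximal connected pieces of $M$ made of constants, and each has fewer than $\|\alpha\|$ variables. We call their constant-labelled nodes the *stored nodes* of $M$.

The *unlimited profile* of $M$ consists of $M^\circ$ and the number of occurrences of each variable in each $M_i^\bullet$. The *$k$-threshold profile* $\mathrm{prof}_k(M)$ replaces the numbers above $k$ by $\infty$. If there are no such numbers, $M$ is *$k$-bounded*.

**Lemma 1.** *Let a tree $T$ be obtained by application from $M_1,\dots,M_r\in\mathrm{AL}$, each used once. Then every node of $T$ is a copy of exactly one stored node, every stored node has a copy, and all copies of a stored node head identical subtrees. For a fixed pattern of application, the number of copies of each stored tree context depends only on the unlimited profiles of the $M_i$. It is $1$ if they are all linear.*

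*Proof.* Replace the stored tree contexts by distinct fresh variables $\vec f$ and normalize. The result $\Theta$ depends only on the containers, and $\lambda\vec f.\Theta\in\mathrm{AL}$. Hence each $f_i$ occurs in $\Theta$, always with the same arguments. We recover $T$ by substituting the stored tree contexts for $\vec f$, and this substitution defines the copy relation. It duplicates an argument as often as the corresponding variable occurs, which is what the profile records. In the linear case nothing is duplicated. ∎

### 2.2 Grammars

A *grammar* $\mathscr G$ is a tree-generating almost linear second-order ACG. Each nonterminal $p$ has a type $\alpha_p$, which is $o$ for distinguished nonterminals. A rule with premises $p_1,\dots,p_j$ and conclusion $p_0$ carries a term in $\mathrm{AL}$ of type $\alpha_{p_1}\to\dots\to\alpha_{p_j}\to\alpha_{p_0}$.

Derivations with root $p$ evaluate to the *substructures* in $\mathcal S(p)$. Complete derivations with one hole $p$ evaluate to the *contexts* in $\mathcal C(p)$, which have type $\alpha_p\to o$. For terms $Q$ and $S$ of types $\alpha\to o$ and $\alpha$, we write $Q\cdot S=S\cdot Q$ for the tree $QS$. We say that $Q$ *accepts* $S$ if this tree is in the language $L$ of $\mathscr G$.

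A grammar is *linear* if its rules are. It is *$k$-bounded on a side* if all its contexts, or all its substructures, are $k$-bounded. "Bounded" means $k$-bounded for some $k$.

**Definition 1.** A grammar has the *$(k,m)$-FKP* if for each $p$ there is a nonempty set of at most $m$ $k$-bounded members of $\mathcal S(p)$ with the following property: every $Q\in\mathrm{AL}$ that accepts them all and has $\mathrm{prof}_k(Q)\in\mathrm{prof}_k(\mathcal C(p))$ accepts all of $\mathcal S(p)$.

It has the *$(k,m)$-FCP* if for each $p$ there is a nonempty set of at most $m$ $k$-bounded members of $\mathcal C(p)$ with the following property: every $S\in\mathrm{AL}$ that they all accept and that has $\mathrm{prof}_k(S)\in\mathrm{prof}_k(\mathcal S(p))$ belongs to $\mathcal S(p)$.

We omit $(k,m)$ to mean "for some $k$ and $m$". For grammars that are $k$-bounded on the tested side, these are Definitions 4 and 5 of [5].

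The algorithms of [5] have parameters $(\Omega,b,k,m)$. Suppose that $\mathscr G$ is $k$-bounded on the tested side, has its types in the finite set $\Omega$, and has $k$-bounded rules with at most $b$ premises. By [5, Theorems 1 and 2], the primal algorithm identifies its language in the limit from positive data and membership queries if $\mathscr G$ has the $(k,m)$-FKP. The dual algorithm does so if $\mathscr G$ has the $(k,m)$-FCP.

### 2.3 Test Systems

An algorithm may succeed outside its stated target class, so we prove our lower bounds under a weaker hypothesis. Put $(\mathcal Y(p),\mathcal W(p))=(\mathcal C(p),\mathcal S(p))$ in the primal case and $(\mathcal S(p),\mathcal C(p))$ in the dual case. Thus $\mathcal Y$ is the tested side.

**Definition 2.** A primal or dual *test system* for $\mathscr G$ assigns to each $p$ a finite set $\mathbf X_p\subseteq\mathrm{AL}$ of *tests*, of the type of the members of $\mathcal W(p)$, such that:

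- (T1) $X\cdot Y\in L$ for all $X\in\mathbf X_p$ and $Y\in\mathcal Y(p)$.
- (T2) If $Y'$ has the unlimited profile of a member of $\mathcal Y(p)$, and $X\cdot Y'\in L$ for all $X\in\mathbf X_p$, then $W\cdot Y'\in L$ for all $W\in\mathcal W(p)$.

The sets in Definition 1 clearly form a test system.

**Lemma 2.** *Suppose that the primal (dual) algorithm with parameters $(\Omega,b,k,m)$ converges, on some presentation of $L$, to a grammar for $L$. Then this grammar has its types in $\Omega$, is $k$-bounded on the tested side, and has a primal (dual) test system of $k$-bounded terms.*

*Proof.* The first two claims hold for every hypothesis [5, Sect. 4]. A rule is kept only if it passes a check against the terms of the tested side extracted so far. Every $k$-bounded term of a relevant type that combines with some term into a tree of $L$ is eventually extracted. So the rules of the limit grammar pass the check against all such terms.

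In the dual case a nonterminal $p$ is a pair $(\mathbf X_p,\pi)$. Let $[p]$ be the set of terms of profile $\pi$ that are accepted by all of $\mathbf X_p$. The check says that each rule maps $[p_1]\times\dots\times[p_j]$ into $[p_0]$, and $[p]=L$ for the distinguished nonterminal. By induction, $\mathcal S(p)\subseteq[p]$, and every member of $\mathcal C(p)$ maps $[p]$ into $L$. This gives (T1) and (T2).

In the primal case $p$ is a triple $(\mathbf X_p,\Pi_p,\Xi_p)$, where $\Pi_p$ contains the profiles of $\mathbf X_p\cup\mathcal S(p)$. Let $[p]$ be the set of terms with profile in $\Xi_p$ that accept all of $\mathbf X_p$. For a rule $M$ and $Q\in[p_0]$, the algorithm guarantees two things:

- $Q$ accepts $MS_1\cdots S_j$ whenever $S_l\in\mathbf X_{p_l}$ for all $l$.
- The term $Q_i=\lambda x.Q(MS_1\cdots S_{i-1}\,x\,S_{i+1}\cdots S_j)$ has its profile in $\Xi_{p_i}$ whenever each $S_l$ has its profile in $\Pi_{p_l}$.

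We claim that the first guarantee extends to $S_l\in\mathbf X_{p_l}\cup\mathcal S(p_l)$. Use induction on a bound for the derivation heights of the $S_l\notin\mathbf X_{p_l}$, and within it on their number. If $S_i\notin\mathbf X_{p_i}$, then $Q_i\in[p_i]$ by the inner hypothesis, so $Q_i$ accepts $S_i$ by the outer one.

The claim gives (T2). It also shows that $Q\in[p_0]$ implies $Q_i\in[p_i]$. Since $I\in[p]$ for distinguished $p$, we get $\mathcal C(p)\subseteq[p]$ for all $p$, which gives (T1). ∎

## 3 The Languages

### 3.1 Lists and Near Misses

Let $g$ be ternary, $a$ unary, and $e,\bot$ nullary. A *numeral* is a tree $\bar n=a^ne$. A *list* is a tree
$$g\,u_0v_0\,(g\,u_1v_1\,(\cdots(g\,u_nv_n\,\bot)\cdots))\qquad(n\ge0)$$
in which all $u_i,v_i$ are numerals. A list is

- *paired* if $u_i=v_i$ for all $i$;
- *chained* if $v_i=u_{i+1}$ for all $i<n$;
- *constant* if it is paired and chained;
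- *tight* if it is chained and $u_0=\bar n$.

We write $\mathrm{Pair}$ and $\mathrm{Con}$ for the sets of paired and constant lists. In any tree or tree context, a *cell* is a $g$-node, and an *entry* is an occurrence of a numeral as the first or second argument of a cell.

For $j\ge1$, let $K_j=\lambda x.gxx(\cdots(gxx\bot)\cdots)$, with $j$ cells. The only list with $n+1$ cells that is both paired and tight is
$$T_n=K_{n+1}\,\bar n .$$

Fix $c\ge2$, a constant $h$ of arity $c$, and unary constants $z_1,z_2$. Consider the following simple context-free tree grammar with start symbol $s$, where $i\in\{1,2\}$ and $0\le j\le c-2$:
$$\begin{aligned}
s&\to F(aN,\bot)\mid F(e,gNNR)\mid D(aN,e)\mid D(e,aN)\\
s&\to V(\bot,gNNR)\mid V(gNNR,\bot)\mid Z_1\mid Z_2\\
N&\to e\mid aN\qquad\qquad R\to\bot\mid gNNR\\
F(x,y)&\to F(ax,gNNy)\mid gxNy\\
D(x,y)&\to D(ax,ay)\mid U(x,y)\mid V(gxNR,gyNR)\mid V(gNxR,gNyR)\\
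U(x,y)&\to gNN\,U(x,y)\mid gNx(gyNR)\\
V(x,y)&\to V(gNNx,gNNy)\mid h\,R^{j}\,x\,y\,R^{c-2-j}\\
N_i&\to e\mid aN_i\qquad\qquad Z_i\to\bot\mid g(z_iN_i)(z_iN_i)Z_i .
\end{aligned}$$
Take fresh leaves $d_1,d_2$. For each nonterminal $B\ne s$, of rank $r\le2$, take fresh *markers* $\hat B,\check B$ and add the rules
$$B(x_1,\dots,x_r)\to\hat Bx_1\cdots x_r,\qquad s\to\check B\,(B(d_1,\dots,d_r)).$$
Call the result $\mathscr J_c$ and its language $J_c$. We regard $\mathscr J_c$ as a linear ACG in which $B$ has type $o^r\to o$.

**Lemma 3.**

1. *A list is in $J_c$ if and only if it is not tight.*
2. *If the lists $\ell_1,\dots,\ell_c$ are not all equal, then $h\ell_1\cdots\ell_c\in J_c$. No tree $ht\cdots t$ is in $J_c$.*
3. *If $K$ is a unary tree context, $t$ is a tree, and $K(z_1t),K(z_2t)\in J_c$, then $t$ is a numeral and $K=K_j$ for some $j$.*
4. *Each tree in $J_c$ has a set of at most two* special *entries such that replacing any other entries by arbitrary numerals gives a tree in $J_c$.*

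*Proof.* (1) The lists derived through $F$ are those with $u_0\ne\bar n$. The nonterminal $D$ produces all pairs of distinct numerals, so the lists derived through $D$ and $U$ are those that are not chained. No other derivation yields a list.

(2) Two adjacent $\ell_i$ differ in length or in an entry, and the rules leading to $V$ cover both cases. Conversely, in a derivation of a tree with root $h$, the two arguments of $V$ carry different symbols at some common position.

(3) A tree of $J_c$ containing $z_i$ comes from $s\to Z_i$ or $s\to\check Z_iZ_i$. Apart from $g,a,e,\bot$, it uses only symbols with index $i$. So $K$ and $t$ use only $g,a,e,\bot$. Then $K(z_1t)$ is a list with $z_1$ inserted above every entry, and each $z_1$ comes from an occurrence of the variable of $K$.

(4) Every entry is derived from its own occurrence of $N$, unless it comes from a rule that puts $x$ or $y$ in the first or second argument of $g$. A derivation uses at most one such rule, and that rule accounts for at most two entries. ∎

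### 3.2 Three Choices of Diagonal

**Definition 3.** For $A\subseteq\mathrm{Pair}$, let
$$L(c,A)=J_c\cup\mathrm{Pair}\cup\{\,h\ell\cdots\ell\mid\ell\in A\,\}.$$

By Lemma 3(2), $ht\cdots t\in L(c,A)$ if and only if $t\in A$. By Lemma 3(1), the language does not change if the middle term $\mathrm{Pair}$ is replaced by $\mathrm{Con}$.

**Lemma 4.** *The languages $L(c,\mathrm{Pair})$, $L(2,\mathrm{Con})$ and $L(2,\varnothing)$ have simple context-free tree grammars of rank at most $3$.*

*Proof.* The paired lists are derived from $P(e,e)$ by
$$P(x,y)\to P(ax,ay)\mid gxy\,P(e,e)\mid gxy\bot .$$
The chained lists are derived from $C(N_0)$ by $N_0\to e\mid aN_0$ and
$$C(x)\to gxN_0\bot\mid C'(x,e,e),\qquad C'(x,y,y')\to C'(x,ay,ay')\mid gxy\,C(y').$$
We have $L(2,\varnothing)=J_2\cup\mathrm{Pair}$. To obtain $L(c,\mathrm{Pair})$ from $J_c\cup\mathrm{Pair}$, add all $h\ell_1\cdots\ell_c$ with every $\ell_i$ paired. To obtain $L(2,\mathrm{Con})$, add all $h\ell_1\ell_2$ with $\ell_1$ paired and $\ell_2$ chained. In both cases the added trees with unequal arguments were already in $J_c$. ∎

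## 4 Grammars with the Finite Kernel and Context Properties

Each grammar in this section extends $\mathscr J_c$. The added rules have only new nonterminals as premises, and a new nonterminal or $s$ as conclusion.

**Lemma 5.** *In such a grammar for $L(c,A)$, each nonterminal of $\mathscr J_c$ meets both conditions of Definition 1, for every $k$, with a single linear term.*

*Proof.* The only context of $s$ is $I$, which is determined by its profile. So $I$ and any tree of the language will do for $s$.

For $B\ne s$, suppose that $\lambda X.\check B(Xd_1\cdots d_r)$ accepts $S$. Then $S\vec d=S_0\vec d$ for some $S_0\in\mathcal S(B)$. Each $d_i$ occurs once in this tree and $S$ erases no argument, so $S=S_0$.

Next, a term with the profile of a context of $B$ has the form $\lambda X.E(Xt_1\cdots t_r)$ with $E$ linear. If it accepts $\hat B$, then $E(\hat B\vec t\,)$ has a derivation in $\mathscr J_c$. The rule application that produces the displayed $\hat B$ can be replaced by any derivation of $B$. Hence the term accepts all of $\mathcal S(B)$. ∎

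So only the new nonterminals need checking. We write $\langle M_1,\dots,M_r\rangle$ for $\lambda\kappa.\kappa M_1\cdots M_r$, with result type $o$. A clause $q\langle\vec M\rangle\leftarrow p\langle\vec x\rangle$ denotes the rule $\lambda P\kappa.P(\lambda\vec x.\kappa\vec M)$, and $s(M)\leftarrow p\langle\vec x\rangle$ denotes $\lambda P.P(\lambda\vec x.M)$. A clause with no premise is an *axiom*. The variables $x,y$ have type $o$, and $w,w_i$ have type $o\to o$. Below, $E$ ranges over linear unary tree contexts, including $I$.

### 4.1 Copying in the Substructures

**Lemma 6.** *The language $L(2,\varnothing)$ has a grammar with the $(1,2)$-FCP, and $L(2,\mathrm{Con})$ has one with the $(2,1)$-FKP. In both, all contexts are linear.*

*Proof.* Add to $\mathscr J_2$ the clauses
$$\begin{gathered}
p\langle K_1\rangle,\qquad p\langle\lambda x.gxx(wx)\rangle\leftarrow p\langle w\rangle,\qquad q\langle e,w\rangle\leftarrow p\langle w\rangle,\\
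q\langle ax,w\rangle\leftarrow q\langle x,w\rangle,\qquad s(wx)\leftarrow q\langle x,w\rangle .
\end{gathered}$$
They generate $\mathrm{Con}$. The substructures of $p$ and $q$ are the terms $\langle K_j\rangle$ and $\langle\bar n,K_j\rangle$. Their contexts are the linear terms
$$\lambda P.P(\lambda w.g\bar n\bar n(\cdots(w\bar n)\cdots))\quad\text{and}\quad\lambda P.P(\lambda xw.w(a^ix)),$$
where the first has zero or more cells.

For $L(2,\varnothing)$, add $s(w(z_ix))\leftarrow q\langle x,w\rangle$ for $i=1,2$. These rules generate only trees of $J_2$, and all contexts remain linear. Take these two rules as the contexts for $q$, and $\lambda P.P(\lambda w.w(z_ie))$ as those for $p$. A term with the relevant profile is $\langle t,K\rangle$ or $\langle K\rangle$, for a tree $t$ and a tree context $K$. Lemma 3(3) now gives the FCP.

For $L(2,\mathrm{Con})$, add instead the axiom $\lambda\kappa.h(\kappa K_1)(\kappa K_1)$ for $p$. It generates the trees $h\ell\ell$ with $\ell\in\mathrm{Con}$ and creates no new context. A term with the profile of a context of $p$ is $\lambda P.P(\lambda w.E(wt))$. If it accepts the new axiom, then $E(gtt\bot)$ is a constant list. So is every $E(K_jt)$, and the term accepts all of $\mathcal S(p)$.

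A term with the profile of a context of $q$ is $\lambda P.P(\lambda xw.w(Ex))$. If it accepts $\lambda\kappa.h(\kappa eK_1)(\kappa eK_1)\in\mathcal S(q)$, then $Ee$ is a numeral. The term is then itself a context of $q$. ∎

### 4.2 Copying in the Contexts

**Lemma 7.** *The language $L(2,\varnothing)$ has a grammar with the $(1,2)$-FKP, and $L(2,\mathrm{Con})$ has one with the $(4,1)$-FCP. In both, all substructures are linear.*

*Proof.* Add to $\mathscr J_2$ the clauses
$$\begin{gathered}
p\langle e,I\rangle,\qquad p\langle ax,w\rangle\leftarrow p\langle x,w\rangle,\qquad q\langle wx,\bot\rangle\leftarrow p\langle x,w\rangle,\\
q\langle x,gxxy\rangle\leftarrow q\langle x,y\rangle,\qquad s(gxxy)\leftarrow q\langle x,y\rangle .
\end{gathered}$$
They generate $\mathrm{Con}$. The substructures of $p$ are the terms $\langle\bar n,I\rangle$, and those of $q$ are the pairs of trees $\langle t,t'\rangle$ with $gttt'\in\mathrm{Con}$.

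For $L(2,\varnothing)$, add the axioms $p\langle e,z_i\rangle$ for $i=1,2$. They generate only trees of $J_2$, and all substructures remain linear. A term with the profile of a context of $p$ is $\lambda P.P(\lambda xw.K(w(Ex)))$. If it accepts both new axioms, Lemma 3(3) gives $K=K_j$ and shows that $Ee$ is a numeral. So the term is a context of $p$.

A term with the profile of a context of $q$ is $\lambda P.P(\lambda xy.Kxy)$. If it accepts both $\langle z_ie,\bot\rangle$, then $\lambda x.Kx\bot=K_j$. The variable $y$ must stand at the only $\bot$, so the term is a context of $q$.

For $L(2,\mathrm{Con})$, add instead $s(h(gxxy)(gxxy))\leftarrow q\langle x,y\rangle$. As a context of $q$, this rule accepts $\langle t,t'\rangle$ exactly when $gttt'\in\mathrm{Con}$. Its composition with the third clause is a context of $p$ that accepts $\langle t,I\rangle$ exactly when $t$ is a numeral. Both contexts are $4$-bounded. ∎

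### 4.3 Bounded Copying

**Lemma 8.** *Let $c,k\ge2$ and $r=\lceil c/k\rceil$. The language $L(c,\mathrm{Pair})$ has a grammar with the $(k,1)$-FCP and one with the $(k,2)$-FKP. Both have $k$-bounded rules, are $k$-bounded on both sides, and have nonterminal types of size at most $2r+4$.*

*Proof.* Choose $H=\lambda x_1\dots x_r.hx_{i_1}\cdots x_{i_c}$ so that each variable occurs between $1$ and $k$ times. For a term $t$ of type $o$, abbreviate
$$\mathrm{one}[t]=w_1(\cdots(w_rt)\cdots),\qquad\mathrm{all}[t]=H(w_1t)\cdots(w_rt).$$
The $w_i$ will be instantiated by $I$ from the other side. Their only purpose is to give $H$ distinct variables.

For the FCP, add to $\mathscr J_c$ the axiom $q\langle e,\bot,I,\dots,I\rangle$ and four clauses with premise $q\langle x,y,\vec w\rangle$ and conclusions
$$q\langle ax,y,\vec w\rangle,\qquad q\langle e,gxxy,\vec w\rangle,\qquad s(\mathrm{one}[gxxy]),\qquad s(\mathrm{all}[gxxy]).$$
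The substructures of $q$ are the terms $\langle t,t',I,\dots,I\rangle$ with $gttt'\in\mathrm{Pair}$. Among terms with their profile, the last rule accepts exactly these.

For the FKP, add instead the axioms $\lambda\vec w\kappa.\mathrm{one}[\kappa e\bot]$ and $\lambda\vec w\kappa.\mathrm{all}[\kappa e\bot]$ for $q$, the two rules
$$\lambda P\vec w\kappa.P\vec w(\lambda xy.\kappa(ax)y),\qquad\lambda P\vec w\kappa.P\vec w(\lambda xy.\kappa e(gxxy))$$
from $q$ to $q$, and the rule $\lambda P.PI\cdots I(\lambda xy.gxxy)$ from $q$ to $s$.

A term with the profile of a context of $q$ is $\lambda P.PI\cdots I(\lambda xy.Kxy)$. Suppose that it accepts $\lambda\vec w\kappa.\mathrm{all}[\kappa t\bot]$ for $t=\bar0$ and $t=\bar1$. Then $K\bar0\bot$ and $K\bar1\bot$ are paired lists. So $y$ ends the list, and the two occurrences of $x$ end the first two arguments of one cell, at equal depth. Hence $Ktt'\in\mathrm{Pair}$ whenever $gttt'\in\mathrm{Pair}$, and the term accepts all of $\mathcal S(q)$.

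Both grammars generate $L(c,\mathrm{Pair})$, and the type of $q$ has size $2r+4$. In their rules, contexts and substructures, no stored tree context other than $H$ uses a variable more than twice. ∎

## 5 Lower Bounds

In Sects. 5.1 and 5.2, fix a grammar $\mathscr G$ for $L=L(c,A)$ that has a primal or dual test system and is bounded on the tested side. Constants in asymptotic notation depend only on $\mathscr G$ and its tests. Let $n$ be large, and fix a derivation of $T_n$ with as few nodes as possible.

### 5.1 Perturbing a Tight List

For $M\in\mathrm{AL}$, let $\gamma(M)$ be the number of its stored cells. The cells of a list head distinct subtrees. So by Lemma 1, when terms combine into a list, each stored cell has exactly one copy.

**Lemma 9.** *There is a constant $\varepsilon>0$ such that the derivation can be cut into a context $Q$ and a substructure $S$ with $\varepsilon n\le\gamma(Q),\gamma(S)\le n+1-\varepsilon n$.*

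*Proof.* Consider a node with context $Q$, rule $M$ and substructure $S=MS_1\cdots S_j$. We have
$$\gamma(Q)+\gamma(S)=n+1=\gamma(Q)+\gamma(M)+\textstyle\sum_i\gamma(S_i).$$
Let $b\ge1$ bound the number of premises, and put $\varepsilon=1/(4b)$. At a lowest node with $\gamma(S)\ge\varepsilon n$, we get $\gamma(S)\le n/4+O(1)$. ∎

Let $p$ be the nonterminal at this cut. Write the two parts as $Y\in\mathcal Y(p)$ and $W\in\mathcal W(p)$, so that $W\cdot Y=T_n$.

Since the tested side is bounded, $Y$ has $O(1)$ stored tree contexts, with $O(1)$ variable occurrences in total. Each matches a subtree of $T_n$. So each is $\bot$, a piece of a numeral, or a run of consecutive cells. In such a run, all but $O(1)$ of the first and second arguments are entries $\bar n$.

A *joint* of $Y$ consists of two entries in one stored tree context: the second argument of a cell and the first argument of the next cell. There are $\Theta(n)$ joints, and all but $O(1)$ entries of $Y$ belong to one.

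For each test $X\in\mathbf X_p$ with $X\cdot Y\in J_c$, fix special entries as in Lemma 3(4), and discard the at most two joints from which they are copied. Discard one further joint. Call the remaining joints *free*. All but $O(1)$ joints are free.

**Lemma 10.** *There are $X\in\mathbf X_p$ and $\ell\in A$ such that $X\cdot Y=h\ell\cdots\ell$, and every entry of a free joint has copies in all $c$ arguments of $h$, at the same positions in each.*

*Proof.* Give each free joint a numeral of its own, different from $\bar n$ and from all entries of the trees $X\cdot Y$ with $X\in\mathbf X_p$. Obtain $Y'$ from $Y$ by replacing both entries of each free joint by its numeral. This does not change the unlimited profile.

The list $W\cdot Y'$ has $n+1$ cells, is still chained, and still begins with $\bar n$. It is therefore tight. It differs from $T_n$, so it is not paired, and Lemma 3(1) gives $W\cdot Y'\notin L$. By (T2), some $X\in\mathbf X_p$ has $X\cdot Y'\notin L$. By (T1), $X\cdot Y\in L$.

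We cannot have $X\cdot Y\in J_c$. Otherwise $X\cdot Y'$ would arise from it by replacing entries that are not special, and would also lie in $J_c$.

Suppose that $X\cdot Y\in\mathrm{Pair}\setminus J_c$. Then it is paired and tight, and it has an entry $\bar n$, so it is $T_n$. But it has only
$$\gamma(X)+\gamma(Y)\le O(1)+n+1-\varepsilon n<n+1$$
cells, a contradiction.

Hence $X\cdot Y=h\ell\cdots\ell$ with $\ell\in A$, and $X\cdot Y'=h\ell_1\cdots\ell_c$ for some lists $\ell_i$. This tree is not in $J_c$, so the $\ell_i$ are all equal, by Lemma 3(2). The new numeral of a free joint occurs exactly at the copies of its two entries, and there is at least one copy of each. The two entries are told apart by being a second and a first argument. The claim follows. ∎

### 5.2 Pumping Inside the Free Joints

The term $Y'$ above need not be generated by $\mathscr G$. When both sides are bounded, $\mathscr G$ itself generates a perturbation of $Y$.

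**Lemma 11.** *If $\mathscr G$ is bounded on both sides, there is $Y''\in\mathcal Y(p)$, different from $Y$, that is obtained from $Y$ by replacing entries of free joints by numerals.*

*Proof.* Let $\mathcal D$ be the part of the derivation that evaluates to $Y$. In the primal case it has a hole. By giving each derivation node a private copy of the constants, we can say which one *contributes* a given node of $T_n$ or stored node of $Y$.

Apply Lemma 1 to the context at a derivation node, its rule, and the substructures at its children. These have only finitely many possible unlimited profiles. So each derivation node contributes $O(1)$ nodes to $T_n$. Since $Y$ has $\Theta(n^2)$ stored nodes, $\mathcal D$ has at least $\delta n^2$ nodes for some constant $\delta>0$.

Mark the nodes of $\mathcal D$ that contribute a stored node of $Y$ other than an $a$-node in a free joint. There are only $O(n)$ such stored nodes: the cells, the leaves, and $O(1)$ chains of at most $n$ symbols $a$. Mark also the hole, if there is one, and close the marked set under lowest common ancestors. It still has $O(n)$ members.

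The unmarked nodes form $O(n)$ connected pieces, each with at most one marked node directly below it. Some piece has size at least linear in $n$. As branching is bounded, this piece contains a downward path whose length tends to infinity with $n$.

For $\nu$ on this path, let $M_\nu\in\mathrm{AL}$ be the value of the subderivation at $\nu$. If $\nu$ dominates the marked node below the piece, we first replace the subderivation at that marked node by an abstracted variable. The only constant in $M_\nu$ is $a$, so its stored tree contexts have the form $\lambda x.a^jx$ with $j\ge1$.

There are finitely many possible types and containers. So for large $n$ the path has a node $\nu$ strictly above a node $\mu$ such that they have the same nonterminal, both or neither dominate that marked node, and $M_\nu^\circ=M_\mu^\circ$.

Replace the subderivation at $\nu$ by the one at $\mu$, and let $Y''\in\mathcal Y(p)$ be the resulting value. This replaces $M_\nu$ by $M_\mu$, which changes only the exponents in its stored tree contexts. All the $a$-nodes concerned were contributed by unmarked nodes, so they lie in free joints. Thus $Y''$ has the required form. Finally, $W\cdot Y''$ has a smaller derivation than the chosen one of $T_n$, so $Y''\ne Y$. ∎

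### 5.3 Consequences for the Learners

All three languages in the next theorem have linear grammars, by Lemma 4.

**Theorem 1.** *Let "the property" be the FKP, with contexts as the tested side, or the FCP, with substructures as the tested side.*

1. *$L(2,\mathrm{Pair})$ has a grammar with the property that is bounded on both sides. It has no linear grammar with the property.*
2. *$L(2,\mathrm{Con})$ has a grammar with the property whose tested side consists of linear terms. It has no grammar with the property, or with any test system, that is bounded on both sides.*
3. *$L(2,\varnothing)$ has a grammar with the property whose untested side consists of linear terms. It has no grammar with the property, or with any test system, that is bounded on the tested side.*

*Each algorithm of [5] learns the first two languages with suitable parameters. Neither converges to a grammar for the third, for any parameters and any presentation.*

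*Proof.* Lemmas 6–8 give the grammars. Those in (1) and (2) satisfy the hypotheses of [5, Theorems 1 and 2], with the values of $k$ stated in the lemmas. It remains to prove the negative claims.

(1) In a linear grammar with the property, both $Y$ and the test $X$ of Lemma 10 are linear. By Lemma 1, every stored node has one copy in $X\cdot Y$. But Lemma 10 gives at least two.

(2) Take $X$ from Lemma 10 and $Y''$ from Lemma 11. The changed entries have their copies at the same positions in both arguments of $h$. So $X\cdot Y''=h\ell''\ell''$ for a list $\ell''$. This list has an entry $\bar n$, copied from a discarded joint, and an entry different from $\bar n$. Hence $\ell''\notin\mathrm{Con}$ and $X\cdot Y''\notin L$, contrary to (T1).

(3) Lemma 10 would produce a member of $A=\varnothing$. The last assertion of the theorem follows by Lemma 2. ∎

The same argument measures how much copying the learners need for $L(c,\mathrm{Pair})$.

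**Theorem 2.** *Fix either algorithm of [5] and let $c,k\ge2$. Let $\sigma$ be the least number such that the algorithm learns $L(c,\mathrm{Pair})$ with copying bound $k$, some $b$ and $m$, and some set $\Omega$ of types of size at most $\sigma$. Then*
$$c/k\ \le\ \sigma\ \le\ 2\lceil c/k\rceil+4 .$$

*Proof.* Lemma 8 gives the upper bound.

For the lower bound, Lemmas 2 and 10 give a $k$-bounded test $X$ with $X\cdot Y=h\ell\cdots\ell$. It has type $\alpha$ or $\alpha\to o$, with $\|\alpha\|\le\sigma$. The symbol $h$ does not occur in $Y$, so the root of $X\cdot Y$ is copied from a stored tree context of $X$. Each of the $c$ arguments of that $h$-node contains a variable occurrence, since in $X\cdot Y$ it contains nodes copied from $Y$. This stored tree context has at most $\sigma$ variables, each used at most $k$ times. Hence $c\le k\sigma$. ∎

In particular, let $\Omega$ be the set of all types of size at most $\sigma$, where $\sigma\ge6$, and let $k\ge2$. Then $L(k\sigma+1,\mathrm{Pair})$ is learned with copying bound $k\sigma+1$, but not with bound $k$ for any $b$ and $m$. So for these types the hierarchy in $k$ is infinite, already on simple context-free tree languages of rank at most $3$.

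Lastly, the primal algorithm attaches a *set* of substructure profiles to each nonterminal, whereas the dual algorithm needs only one profile. The FKP really does depend on such sets.

**Theorem 3.** *The language $L(2,\mathrm{Pair})$ has a grammar with $2$-bounded contexts and the $(2,2)$-FKP. For no $k$ and $m$ does it have a grammar with bounded contexts and the $(k,m)$-FKP in which every $\mathrm{prof}_k(\mathcal S(p))$ is a singleton.*

*Proof.* The first claim is part of Lemma 8. For the second, apply Lemma 10 with the kernels as tests. Both $X$ and $W$ lie in $\mathcal S(p)$, so they have the same $k$-threshold profile. Since $X$ is $k$-bounded, they have the same unlimited profile. By Lemma 1, a stored node of $Y$ has equally many copies in $X\cdot Y$ and in $W\cdot Y=T_n$. But a cell carrying an entry of a free joint has at least two copies in the first tree and exactly one in the second. ∎

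## References

1. Clark, A.: Learning context free grammars with the syntactic concept lattice. In: ICGI 2010. LNCS, vol. 6339, pp. 38–51. Springer (2010)
2. Clark, A., Kanazawa, M., Kobele, G.M., Yoshinaka, R.: Distributional learning of some nonlinear tree grammars. Fundam. Inform. **146**, 339–377 (2016)
3. Clark, A., Yoshinaka, R.: Distributional learning of parallel multiple context-free grammars. Mach. Learn. **96**(1–2), 5–31 (2014)
4. Hartmanis, J.: Context-free languages and Turing machine computations. In: Proceedings of Symposia in Applied Mathematics, vol. 19, pp. 42–51. AMS (1967)
5. Kanazawa, M., Yoshinaka, R.: Distributional learning and context/substructure enumerability in nonlinear tree grammars. In: FG 2015/2016. LNCS, vol. 9804, pp. 94–111. Springer (2016)
6. Kanazawa, M., Yoshinaka, R.: The strong, weak, and very weak finite context and kernel properties. In: LATA 2017. LNCS, vol. 10168, pp. 77–88. Springer (2017)
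7. Kasprzik, A., Yoshinaka, R.: Distributional learning of simple context-free tree grammars. In: ALT 2011. LNCS, vol. 6925, pp. 398–412. Springer (2011)
8. Yoshinaka, R.: An attempt towards learning semantics: distributional learning of IO context-free tree grammars. In: Proceedings of TAG+11, pp. 90–98 (2012)
9. Yoshinaka, R.: General perspective on distributionally learnable classes. In: Proceedings of MoL 14, pp. 87–98. ACL (2015)
10. Yoshinaka, R., Kanazawa, M.: Distributional learning of abstract categorial grammars. In: LACL 2011. LNCS, vol. 6736, pp. 251–266. Springer (2011)
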